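\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\lrho}{\underline{\rho}}
\newcommand{\lgam}{\underline{\gamma}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Robust Stability of Moving Horizon Estimation\\ Without Exponential Detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moving horizon estimation (MHE) reconstructs the state of a nonlinear system from a fixed number of recent measurements and one earlier estimate. Incremental input/output-to-state stability (i-IOSS) suffices for a robustly globally asymptotically stable (RGAS) full information estimator. The corresponding guarantees for MHE also require a long horizon and a contraction condition, which forces a form of exponential detectability. This work removes the contraction condition in two ways. First, consider an i-IOSS system on a compact state set whose undisturbed dynamics are injective on their attractor, as is the case for sampled differential equations. We construct a time-invariant prior penalty under which MHE is RGAS for every horizon $T\ge1$, with a freely chosen stage cost. Injectivity can be replaced by Lipschitz continuity if $2n+1$ filter states are appended to the $n$-dimensional model. Second, we keep an arbitrary prior penalty, such as a quadratic one, and rescale the stage cost. For analytic i-IOSS systems on compact sets, MHE is then RGAS once the horizon reaches an algebraic index that involves no decay rate. This bound on the horizon is sharp, and a version of the result holds for unbounded states.
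\end{abstract}

\section{Introduction}

An optimization-based estimator selects the model trajectory that best explains the measurements and reports its end point. Full information estimation (FIE) fits the entire record, so its size grows without bound. Moving horizon estimation (MHE) fits only the last $T+1$ measurements and represents the rest by a penalty on the deviation from an earlier estimate \cite{rao2003,rawlings2012}. The natural detectability notion for both is incremental input/output-to-state stability (i-IOSS) \cite{sontag1997,allan2021a}, and the desired property is robust global asymptotic stability (RGAS).

Hu \cite{hu2017} and M\"uller \cite{muller2017} established RGAS of MHE under bounded disturbances. The main result of \cite{hu2017}, its Theorem 2, applies to an i-IOSS system and a sufficiently long horizon, provided that the error bound of FIE contracts over that horizon. If $\beta$ is the $\KL$ function of the i-IOSS property, this condition implies
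\begin{equation}
\beta(2s,T)\le\eta s\quad\text{for some }\eta<1\text{ and all small }s\ge0.
\label{eq:contraction}
\end{equation}
Hence nearby undisturbed trajectories with identical outputs must approach each other geometrically. This restricts the system itself. An unobservable mode $x_{t+1}=x_t-x_t^3$ violates \eqref{eq:contraction} for every $T$.

Later work settled the question for FIE: with a time-discounted cost, i-IOSS alone is sufficient \cite{knufer2023,hu2024}. For MHE the restriction has remained. Exponential i-IOSS is assumed in \cite{allan2021b,schiller2023}. The nonlinear contraction condition of Kn\"ufer and M\"uller \cite[Theorem 14]{knufer2023} implicitly needs an eventually exponential i-IOSS estimate, as its authors point out. The conditions of Alessandri \cite[Theorem 1]{alessandri2025} force $\beta(2s,T)<s$ for small $s>0$. In \cite{hu2024}, exact stability is again derived from a linear contraction, and without it the conclusion is practical stability, with an error that need not vanish. All these results also place a lower bound on $T$ in terms of the decay rate. Schemes such as \cite{liu2013,schiller2023b} take a different route and inherit stability from an auxiliary observer, which has to be supplied.

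This paper shows that the restriction can be removed by the choice of the cost. The horizon stays fixed, the cost is designed offline, and the prior is the estimator's own earlier output, as in \cite{hu2017}. There are three contributions.

First, let the state set be compact and the undisturbed dynamics be injective on their attractor. We prove that i-IOSS alone yields a prior penalty for which MHE is RGAS for \emph{every} $T\ge1$ (Theorem \ref{thm:anyT}). The stage cost may be ordinary least squares.

Second, we dispense with injectivity for Lipschitz dynamics by appending $2n+1$ filter states to the model (Theorem \ref{thm:aug}). Consequently, if a Lipschitz system on a compact set has any RGAS estimator, it has an RGAS MHE of horizon one on this enlarged model (Corollary \ref{cor:equiv}).

Third, we keep the original model and an arbitrary prior penalty, and compose the stage cost with a slowly varying function (Theorem \ref{thm:anyprior}). This works whenever finitely many consecutive outputs predict the next one, which is automatic for analytic systems on compact sets. It also covers unbounded states under the bounded uncertainties considered in \cite{hu2017}.

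All three theorems give the time-discounted form of RGAS from \cite{allan2021a,knufer2023}, and all allow inexact optimization.

Section \ref{sec:prelim} collects preliminaries, and Section \ref{sec:mhe} defines the estimator and derives a stability criterion. Sections \ref{sec:anyT} and \ref{sec:anyprior} treat the design of the prior penalty and of the stage cost. Section \ref{sec:examples} gives two examples, Section \ref{sec:discussion} discusses the scope of the results, and Section \ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\I_{a:b}$ for the integers from $a$ to $b$, $|\cdot|$ for the Euclidean norm, and $a\oplus b$ for $\max\{a,b\}$. A sequence $(x_a,\dots,x_b)$ is denoted by $\bs{x}_{a:b}$, and $\|\bs{x}_{a:b}\|:=\max_i|x_i|$, which is zero for an empty sequence. Functions act on sequences entrywise, and powers of a map denote composition. The classes $\Kinf$ and $\KL$ have their usual meanings. Comparison functions will be obtained from the following elementary fact.

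\begin{lem}\label{lem:comp}
(Comparison) Let $a,b$ be nonnegative functions on a set $S$, with $a$ bounded. If $a\to0$ along every sequence in $S$ along which $b\to0$, then $a\le\sigma\circ b$ for some $\sigma\in\Kinf$ with $\sigma(s)\ge s$.
\end{lem}
\begin{IEEEproof}
Let $m(s)$ be the supremum of $a$ over $\{b\le s\}$, with $\sup\emptyset:=0$. This function is bounded and nondecreasing, and $m(s)\to m(0)=0$ as $s\to0$. Take $\sigma(0)=0$ and $\sigma(s)=s+s^{-1}\int_s^{2s}m(r)\,dr$ for $s>0$.
\end{IEEEproof}

The hypothesis holds if $S$ is a compact metric space, $a$ and $b$ are continuous, and $a$ vanishes wherever $b$ does.

We consider the time-invariant system
\begin{equation}
x_{t+1}=f(x_t,w_t),\qquad y_t=h(x_t)+v_t.
\label{eq:sys}
\end{equation}
The sets $\X\subseteq\R^n$ and $\W\subseteq\R^{n_w}$ are closed and nonempty, with $0\in\W$. The maps $f:\X\times\W\to\R^n$ and $h:\X\to\R^{n_y}$ are continuous, and $f_0:=f(\cdot,0)$ maps $\X$ into itself. A \emph{trajectory} is a pair $(\bs{x},\bs{w})$ that satisfies the state equation with $x_t\in\X$ and $w_t\in\W$. The true system is assumed to follow a trajectory. If the states reachable from the possible initial states and priors form a bounded set, its closure can serve as a compact $\X$.

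\begin{defn}\label{def:det}
(Detectability) The system is \emph{detectable} if there are $\beta\in\KL$ and $\alpha\in\Kinf$ such that any two trajectories $(\bs{x},\bs{w})$ and $(\bs{z},\bs{w}')$ satisfy, for all $t\ge0$,
\begin{equation}
|x_t-z_t|\le\beta(|x_0-z_0|,t)\oplus\alpha\big(\|\bs{w}_{0:t-1}\|\oplus\|\bs{w}'_{0:t-1}\|\oplus\|h(\bs{x}_{0:t})-h(\bs{z}_{0:t})\|\big).
\label{eq:det}
\end{equation}
\end{defn}

Up to a change of comparison functions, i-IOSS is the same inequality with $\|\bs{w}_{0:t-1}-\bs{w}'_{0:t-1}\|$ in place of the first two norms. Thus \emph{every i-IOSS system is detectable}. We work with the weaker property because it is also necessary for the stability notion used below.

\section{Moving Horizon State Estimation}\label{sec:mhe}

Fix a horizon $T\ge1$ and put $t':=(t-T)\oplus0$. At time $t$ the estimator considers the problem
\begin{equation}
\begin{aligned}
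\mathrm{MHE:}\quad&\min\ \Gamma(\chi_{t'},\bar{x}_{t'})+V(\bs{\omega}_{t':t-1},\bs{\nu}_{t':t})\\
\text{subject to}\quad&(\bs{\chi}_{t':t},\bs{\omega}_{t':t-1})\text{ is a trajectory},\qquad
\nu_\tau=y_\tau-h(\chi_\tau),\ \ \tau\in\I_{t':t}.
\end{aligned}
\label{eq:mhe}
\end{equation}
The solver returns any feasible point $(\bs{\chi}^t,\bs{\omega}^t,\bs{\nu}^t)$ whose cost exceeds the minimum by at most $\xi_t\ge0$, and the estimate is $\hat{x}_t:=\chi^t_t$. The initial prior $\bar{x}_0\in\X$ is given, and $\bar{x}_\tau:=\hat{x}_\tau$ for $\tau\ge1$.

\begin{defn}\label{def:adm}
(Admissible costs) The prior penalty $\Gamma$ and the stage cost $V$ are \emph{admissible} if they are continuous and, for some $\lrho,\rho,\lgam,\gamma\in\Kinf$,
\[
\lrho(|\chi-\bar{x}|)\le\Gamma(\chi,\bar{x})\le\rho(|\chi-\bar{x}|),\qquad
\lgam(\|\bs{\omega}\|\oplus\|\bs{\nu}\|)\le V(\bs{\omega},\bs{\nu})\le\gamma(\|\bs{\omega}\|\oplus\|\bs{\nu}\|),
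\]
for all $\chi,\bar{x}\in\X$ and all window lengths $t-t'\le T$.
\end{defn}

Least-squares costs are admissible, with or without discounting or max terms. For admissible costs the minimum in \eqref{eq:mhe} is attained, since the true trajectory is feasible and the feasible sublevel sets are compact.

A \emph{run} consists of a true trajectory, its measurement noise, an initial prior and the points returned by the solver. Along a run we write
\[
e_t:=|x_t-\hat{x}_t|,\qquad
\delta_t:=|w_{t-1}|\oplus|v_t|\oplus\xi_t,\qquad
\Delta_t:=\max_{\tau\in\I_{t':t}}\delta_\tau,
\]
with $w_{-1}:=0$.

\begin{defn}\label{def:rgas}
(RGAS, cf.\ \cite{allan2021a,knufer2023}) The estimator is RGAS if there is $\beta_x\in\KL$ such that every run satisfies
\begin{equation}
e_t\le\beta_x(|x_0-\bar{x}_0|,t)\oplus\max_{\tau\in\I_{0:t}}\beta_x(\delta_\tau,t-\tau),\qquad t\ge0.
\label{eq:rgas}
\end{equation}
It is \emph{RGAS for uncertainties bounded by $M$} if this holds for the runs with $|x_0-\bar{x}_0|\le M$ and $\sup_t\delta_t\le M$.
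\end{defn}

For exact optimization, \eqref{eq:rgas} contains both conclusions of \cite[Theorem 2]{hu2017}: an error bound in terms of the largest disturbances, and convergence of the error when the disturbances vanish. That theorem concerns bounded uncertainties.

For the point returned at time $t$, let $P_t$ be its prior penalty, let $V_t$ be the value of $V$, and set
\[
J_t:=|\chi^t_{t'}-\bar{x}_{t'}|,\qquad r_t:=\|\bs{\omega}^t\|\oplus\|\bs{\nu}^t\|.
\]
We call $J_t$ the \emph{jump} and $r_t$ the \emph{residual}. They satisfy $\lrho(J_t)\le P_t$ and $\lgam(r_t)\le V_t$. Two standard inequalities \cite{hu2017,muller2017,knufer2023} follow. Comparison with the cost of the true trajectory gives
\begin{equation}
P_t+V_t\le\Gamma(x_{t'},\bar{x}_{t'})+\gamma(\Delta_t)+\Delta_t.
\label{eq:opt}
\end{equation}
Since $h(\chi^t_\tau)-h(x_\tau)=v_\tau-\nu^t_\tau$, detectability gives
\begin{equation}
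e_t\le\beta(|x_{t'}-\bar{x}_{t'}|+J_t,\,t-t')\oplus\alpha(r_t+\Delta_t).
\label{eq:err}
\end{equation}

Requiring \eqref{eq:err} to contract leads to \eqref{eq:contraction}. We study instead the behavior after long periods of small disturbances. Fix one of the two classes of runs in Definition \ref{def:rgas}. A time $t$ of a run is \emph{$L$-quiet} if $t\ge L$ and $\delta_\tau\le1/L$ for all $\tau\in\I_{t-L:t}$. For a nonnegative quantity $a_t$ defined along runs, its \emph{quiet limit} is
\[
a^\infty:=\lim_{L\to\infty}\ \sup\{a_t:\ t\text{ is an $L$-quiet time of a run in the class}\}.
\]
The limit exists in $[0,\infty]$ because the supremum is nonincreasing in $L$. We use three rules.
\begin{itemize}
\item $\Delta^\infty=0$.
\item For fixed $k\ge0$, the quiet limit of $a_{t-k}$ is at most $a^\infty$, because $t-k$ is $(L-k)$-quiet whenever $t$ is $L$-quiet and $L>k$.
\item If $a_t\le F(b_t,c_t,\dots)$ for $t>T$, where $F$ is continuous and nondecreasing in each of its finitely many arguments, then $a^\infty\le F(b^\infty,c^\infty,\dots)$, provided these limits are finite.
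\end{itemize}

\begin{lem}\label{lem:crit}
(Stability criterion) Let the system be detectable and the costs admissible. If $e_t$ is uniformly bounded over the class of runs and $e^\infty=0$, then \eqref{eq:rgas} holds on that class.
\end{lem}
\begin{IEEEproof}
We apply Lemma \ref{lem:comp} on the set of pairs (run, $t$), with
\[
a:=e_t,\qquad b:=2^{-t}|x_0-\bar{x}_0|\oplus\max_{\tau\in\I_{0:t}}2^{\tau-t}\delta_\tau.
\]
Take a sequence of pairs with $b\to0$. By passing to subsequences, it suffices to show $a\to0$ when $t\to\infty$ and when $t$ is constant.

Suppose that $t\to\infty$. For each $L$ we have $\delta_\tau\le2^Lb$ on $\I_{t-L:t}$, so the times are eventually $L$-quiet. Hence $a\to0$.

Suppose that $t$ is constant. Then $|x_0-\bar{x}_0|$ and $\delta_0,\dots,\delta_t$ tend to zero. If the prior error of the problem at a time $\tau\le t$ tends to zero, so do $J_\tau$ and $r_\tau$ by \eqref{eq:opt}, and so does $e_\tau$ by \eqref{eq:err}. Induction on $\tau$ gives $a\to0$.

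Therefore $e_t\le\sigma(b)$ for some $\sigma\in\Kinf$. This is \eqref{eq:rgas} with $\beta_x(s,t)=\sigma(2^{-t}s)$.
\end{IEEEproof}

\section{Robust Stability of MHE with an Arbitrary Horizon}\label{sec:anyT}

In this section $\X$ is compact. The \emph{attractor} of the undisturbed system is
\[
\Lambda:=\bigcap_{k\ge0}f_0^k(\X).
\]
The sets $f_0^k(\X)$ are compact and nested. Hence $\Lambda$ is compact and nonempty, $f_0(\Lambda)=\Lambda$, and $\dist(f_0^k(x),\Lambda)\to0$ uniformly on $\X$.

A \emph{past} of $x_0$ is a sequence $(x_{-k})_{k\ge0}$ in $\X$ with $f_0(x_{-k-1})=x_{-k}$. Every point of $\Lambda$ has a past. For a detectable system, two pasts satisfy
\begin{equation}
h(x_{-k})=h(z_{-k})\ \text{ for all }k\ge0\quad\Longrightarrow\quad x_0=z_0,
\label{eq:back}
\end{equation}
because \eqref{eq:det} gives $|x_0-z_0|\le\beta(\diam\X,k)$ for every $k$.

No decay rate appears in \eqref{eq:back}. It suggests measuring the distance between states by their past outputs, with a discount that we are free to choose.

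\begin{lem}\label{lem:metric}
(A contracting metric) Let the system be detectable and let $f_0$ be injective on $\Lambda$. There exist a continuous metric $d$ on $\X$, a continuous function $A:\X\to[0,\infty)$ that vanishes exactly on $\Lambda$, and $\sigma\in\Kinf$ with $\sigma(s)\ge s$, such that
\begin{align}
A(x^+)&\le\tfrac14A(x)+\sigma(|w|),\label{eq:A}\\
d(x^+,z^+)&\le\tfrac14d(x,z)+|h(x)-h(z)|+\sigma\big(|w|\oplus|w'|\oplus A(x)\oplus A(z)\big)\label{eq:d}
\end{align}
whenever $x,z\in\X$, $w,w'\in\W$, and $x^+:=f(x,w)$ and $z^+:=f(z,w')$ lie in $\X$.
\end{lem}
\begin{IEEEproof}
a) \emph{The metric.} The restriction of $f_0$ to $\Lambda$ is a continuous bijection of a compact set, so its inverse $g$ is continuous. By Tietze's theorem, extend $g$ to a bounded continuous map $\R^n\to\R^n$, and extend $h$ continuously to $\R^n$. Put $\pi(x):=\dist(x,\Lambda)\,(1,x)\in\R^{1+n}$ and
\begin{equation}
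d(x,z):=|\pi(x)-\pi(z)|+\sum_{k\ge1}4^{1-k}\,\big|h(g^k(x))-h(g^k(z))\big|.
\label{eq:defd}
\end{equation}
The series converges uniformly, so $d$ is a continuous pseudometric.

Suppose that $d(x,z)=0$. From $\pi(x)=\pi(z)$, either $x=z$ or both points lie in $\Lambda$. In the second case $g(x)$ and $g(z)$ have pasts with identical outputs. Then $g(x)=g(z)$ by \eqref{eq:back}, and again $x=z$. Thus $d$ is a metric. Shifting the summation index gives
\begin{equation}
d(f_0(x),f_0(z))=\tfrac14d(x,z)+|h(x)-h(z)|,\qquad x,z\in\Lambda.
\label{eq:shift}
\end{equation}

b) \emph{The function $A$.} The numbers $\epsilon_k:=\max_{x\in\X}\dist(f_0^k(x),\Lambda)$ tend to zero. Lemma \ref{lem:comp}, applied to $\epsilon_k$ and $8^{-k}$ and followed by inversion, gives $\varphi\in\Kinf$ with $\varphi(\epsilon_k)\le8^{-k}$. Define
\[
A(x):=\sum_{k\ge0}4^k\,\varphi\big(\dist(f_0^k(x),\Lambda)\big).
\]
The $k$th term is at most $2^{-k}$, so $A$ is continuous. It vanishes exactly on $\Lambda$ and satisfies $A(f_0(x))\le\frac14A(x)$.

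c) \emph{The gain.} On the set of tuples $(x,z,w,w')$ in the statement, let $a$ be the positive part of $d(x^+,z^+)-\frac14d(x,z)-|h(x)-h(z)|$, and let $b$ be the argument of $\sigma$ in \eqref{eq:d}. The function $a$ is bounded. If $b\to0$ along a sequence, then $w,w'\to0$ and every limit point of $(x,z)$ lies in $\Lambda\times\Lambda$. Continuity and \eqref{eq:shift} give $a\to0$. Lemma \ref{lem:comp} now yields \eqref{eq:d}. The same argument, with the positive part of $A(x^+)-\frac14A(x)$ and with $b=|w|$, yields \eqref{eq:A}. Take the maximum of the two gains.
\end{IEEEproof}

The series in \eqref{eq:defd} is modeled on the transformation behind Kazantzis--Kravaris/Luenberger observers, which converge for invertible systems under backward distinguishability and regularity assumptions \cite{andrieu2006,brivadis2019}. Here it only defines a distance, and no observer is run. Changing the metric to obtain a contraction goes back to converses of Banach's theorem \cite{meyers1967}, and $A$ is a standard converse Lyapunov function, cf.\ \cite{jiang2002}. The theory in \cite{knufer2023} is formulated on metric spaces, but it takes the metric and the contraction property as given.

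Given $\lgam\in\Kinf$, define
\[
\mu(s):=8\big(s+\sigma(6s)\big),\qquad\psi:=\lgam\circ\sigma^{-1}\circ\mu^{-1},
\]
and choose the prior penalty
\begin{equation}
\Gamma(\chi,\bar{x}):=\psi\big(\tilde{d}(\chi,\bar{x})\big),\qquad
\tilde{d}(\chi,\bar{x}):=d(\chi,\bar{x})+\mu\big((A(\chi)-A(\bar{x}))\oplus0\big).
\label{eq:Gamma}
\end{equation}
The first term of $\tilde{d}$ charges for rewriting the past outputs. The second charges for moving away from the attractor, on which \eqref{eq:shift} is exact.

\begin{thm}\label{thm:anyT}
(RGAS of MHE for every horizon) Let $\X$ be compact, let the system be detectable (for instance, i-IOSS), and let $f_0$ be injective on $\Lambda$. Fix any $\lgam\in\Kinf$. Then the prior penalty \eqref{eq:Gamma} is admissible, and the MHE \eqref{eq:mhe} is RGAS for every $T\ge1$ and every admissible stage cost with lower bound $\lgam$.
\end{thm}
\begin{IEEEproof}
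The function $\Gamma$ is continuous on the compact set $\X\times\X$ and vanishes exactly on the diagonal. Two applications of Lemma \ref{lem:comp} show that it is admissible. Let
\[
D_t:=d(x_t,\hat{x}_t),\qquad\hat{A}_t:=A(\hat{x}_t),\qquad\tilde{J}_t:=\tilde{d}(\chi^t_{t'},\bar{x}_{t'}).
\]
These quantities are uniformly bounded. Put $\zeta:=\mu^{-1}(D^\infty)$. We show that $D^\infty=0$. Throughout, $t>T$, so that $t'=t-T$ and $\bar{x}_{t'}=\hat{x}_{t-T}$.

a) \emph{The true state.} By \eqref{eq:A}, $A(x_t)\le\frac14A(x_{t-1})+\sigma(\Delta_t)$. Since $A$ is bounded, the quiet limit of $A(x_t)$ is zero. The same then holds for $\max_{\tau\in\I_{t':t}}A(x_\tau)$.

b) \emph{Optimality.} Inequality \eqref{eq:opt} implies
\[
\psi(\tilde{J}_t)+\lgam(r_t)\le\psi\big(D_{t-T}+\mu(A(x_{t-T}))\big)+\gamma(\Delta_t)+\Delta_t.
\]
Taking quiet limits gives $\tilde{J}^\infty\le D^\infty$ and $\lgam(r^\infty)\le\psi(D^\infty)$. By the definition of $\psi$,
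\begin{equation}
\mu^{-1}(\tilde{J}^\infty)\le\zeta,\qquad r^\infty\le\sigma(r^\infty)\le\zeta.
\label{eq:limits}
\end{equation}

c) \emph{Distance of the fitted trajectory from $\Lambda$.} The definition of $\tilde{d}$ gives $A(\chi^t_{t'})\le\hat{A}_{t-T}+\mu^{-1}(\tilde{J}_t)$. Iterating \eqref{eq:A}, we obtain
\begin{equation}
A(\chi^t_\tau)\le4^{t'-\tau}\big(\hat{A}_{t-T}+\mu^{-1}(\tilde{J}_t)\big)+2\sigma(r_t),\qquad\tau\in\I_{t':t}.
\label{eq:Achi}
\end{equation}
For $\tau=t$, this and \eqref{eq:limits} yield $\hat{A}^\infty\le\frac14(\hat{A}^\infty+\zeta)+2\zeta$, and so $\hat{A}^\infty\le3\zeta$. Put
\[
B_t:=\max_{\tau\in\I_{t':t}}\big(A(x_\tau)\oplus A(\chi^t_\tau)\big).
\]
Step a) and \eqref{eq:Achi} show that $B^\infty\le3\zeta+\zeta+2\zeta=6\zeta$.

d) \emph{Contraction.} Iterate \eqref{eq:d} along the true and the fitted trajectories. The triangle inequality gives $d(x_{t'},\chi^t_{t'})\le D_{t-T}+\tilde{J}_t$, and therefore
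\[
D_t\le4^{-T}(D_{t-T}+\tilde{J}_t)+2\big(r_t+\Delta_t+\sigma(r_t\oplus\Delta_t\oplus B_t)\big).
\]
As $T\ge1$, the quiet limits satisfy
\[
D^\infty\le\tfrac12D^\infty+2\big(\zeta+\sigma(6\zeta)\big)=\tfrac12D^\infty+\tfrac14\mu(\zeta)=\tfrac34D^\infty.
\]
Hence $D^\infty=0$. By Lemma \ref{lem:comp}, $|x-z|$ is bounded on $\X\times\X$ by a $\Kinf$ function of $d(x,z)$, so $e^\infty=0$. Since $e_t\le\diam\X$, Lemma \ref{lem:crit} completes the proof.
\end{IEEEproof}

\begin{rem}
If $f_0$ is the exact sampled flow of a locally Lipschitz differential equation, it is injective by uniqueness of solutions. For such systems on compact sets, i-IOSS is the only hypothesis. With $\lgam(s)=s^2$, a single $\Gamma$ serves the stage cost $\sum_\tau|\omega_\tau|^2+\sum_\tau|\nu_\tau|^2$ for all horizons. The proof compares only with the true trajectory, so closed constraints on $\bs{\nu}$ that the true noise satisfies may be added to \eqref{eq:mhe}.
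\end{rem}

When $f_0$ is not injective on $\Lambda$, a state does not determine its own past. We restore this property by enlarging the model to
\begin{equation}
x_{t+1}=f(x_t,w_t),\qquad q_{t+1}=\lambda q_t+b(x_t),\qquad y_t=h(x_t)+v_t.
\label{eq:aug}
\end{equation}
Here $\lambda\in(0,1)$, the map $b:\X\to\R^{2n+1}$ is Lipschitz, and $q_t$ lies in the closed ball $\mathbb{B}$ of radius $\max_\X|b|/(1-\lambda)$ about the origin, which is invariant. The state $q$ is neither physical nor measured, so we may set $q_0=\bar{q}_0=0$.

\begin{thm}\label{thm:aug}
(RGAS of MHE without injectivity) Let $\X$ be compact, let the system be detectable, and let $f_0$ be Lipschitz on $\X$. There exist $\lambda$ and $b$ such that \eqref{eq:aug}, with state set $\X\times\mathbb{B}$, satisfies the hypotheses of Theorem \ref{thm:anyT}. For every $T\ge1$, the $x$-component of the resulting MHE is an RGAS estimate for \eqref{eq:sys}.
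\end{thm}
\begin{IEEEproof}
Take $\lambda$ and $b$ from Lemma \ref{lem:embed} in the Appendix, and let $L_b$ be a Lipschitz constant of $b$.

a) \emph{Detectability.} Consider two trajectories $(\bs{x},\bs{q})$ and $(\bs{z},\bs{q}')$ of \eqref{eq:aug} whose initial states are at distance $s$. Let $\bar\alpha$ be the value of the $\alpha$-term in \eqref{eq:det} at time $t$. Applying \eqref{eq:det} at each $\tau<t$ and splitting the sum at $\tau=t/2$, we get
\begin{align*}
|q_t-q'_t|&\le\lambda^ts+L_b\sum_{\tau<t}\lambda^{t-1-\tau}|x_\tau-z_\tau|\\
&\le\lambda^ts+\frac{L_b}{1-\lambda}\Big(\lambda^{t/2-1}\beta(s,0)+\beta(s,t/2)+\bar\alpha\Big).
\end{align*}
This is a $\KL$ function of $(s,t)$ plus a multiple of $\bar\alpha$. Together with \eqref{eq:det}, it shows that \eqref{eq:aug} is detectable.

b) \emph{Injectivity.} Let $(x_0,q)$ lie in the attractor of \eqref{eq:aug}, and let $(x_{-k})_{k\ge0}$ be the $x$-part of one of its pasts. Because $\mathbb{B}$ is bounded, $q=\sum_{k\ge1}\lambda^{k-1}b(x_{-k})$, and hence
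\[
\lambda q+b(x_0)=\sum_{k\ge0}\lambda^kb(x_{-k}).
\]
Suppose that another point $(z_0,q')$ of the attractor has the same image. Then the corresponding two sums agree, so $x_0=z_0$ by Lemma \ref{lem:embed}. It follows that $\lambda q=\lambda q'$.

Theorem \ref{thm:anyT} therefore applies. Since $q_0=\bar{q}_0$, the initial error of the enlarged model equals $|x_0-\bar{x}_0|$, and \eqref{eq:rgas} follows for the $x$-component.
\end{IEEEproof}

These theorems give a link from FIE to MHE that needs no condition on the rate of FIE. In the next statement, an \emph{estimator} is any family of maps $(\bar{x}_0,\bs{y}_{0:t})\mapsto\hat{x}_t$, and its RGAS means \eqref{eq:rgas} with $\xi_t=0$.

\begin{cor}\label{cor:equiv}
Let $\X$ be compact, and let $f_0$ be injective on $\Lambda$ or Lipschitz on $\X$. The following are equivalent:
\begin{enumerate}
\item[a)] the system is detectable;
\item[b)] for every $T\ge1$, some MHE of horizon $T$ with admissible costs is RGAS, where the model \eqref{eq:aug} is used if $f_0$ is not injective on $\Lambda$;
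\item[c)] some estimator, for example an FIE, is RGAS.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Theorems \ref{thm:anyT} and \ref{thm:aug} show that a) implies b), and selecting exact minimizers shows that b) implies c). For the last implication we use the argument of \cite{sontag1997,allan2021a}. Given trajectories $(\bs{x},\bs{w})$ and $(\bs{z},\bs{w}')$, supply the estimator with $\bar{x}_0=z_0$ and $y_\tau=h(z_\tau)$. These data are produced by $\bs{z}$ with zero noise, and by $\bs{x}$ with noise $h(z_\tau)-h(x_\tau)$. Adding the two bounds \eqref{eq:rgas} gives $|x_t-z_t|\le\beta_x(|x_0-z_0|,t)+2\beta_x(s,0)$, where $s$ is the argument of $\alpha$ in \eqref{eq:det}. This implies a).
\end{IEEEproof}

\section{Robust Stability of MHE with an Arbitrary Prior Penalty}\label{sec:anyprior}

We now return to the model \eqref{eq:sys} and let the prior penalty be prescribed, for example as $|\chi-\bar{x}|^2$. The set $\X$ may be unbounded. A jump may then double the error, and a slow mode cannot undo this within one window. The remedy is to make sizable jumps so infrequent that the slow modes have many windows in which to decay. This is possible under the following property.

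\begin{defn}\label{def:pred}
(Predictability) The system is \emph{predictable with index $N\ge0$} if there is $\kappa\in\Kinf$ such that any two trajectories satisfy
\[
|h(x_{N+1})-h(z_{N+1})|\le\kappa\big(\|\bs{w}_{0:N}\|\oplus\|\bs{w}'_{0:N}\|\oplus\|h(\bs{x}_{0:N})-h(\bs{z}_{0:N})\|\big).
\]
\end{defn}

We may take $\kappa(s)\ge s$. Induction on $t\ge N$ then gives
\begin{equation}
\|h(\bs{x}_{0:t})-h(\bs{z}_{0:t})\|\le\kappa^t\big(\|\bs{w}_{0:t-1}\|\oplus\|\bs{w}'_{0:t-1}\|\oplus\|h(\bs{x}_{0:N})-h(\bs{z}_{0:N})\|\big).
\label{eq:pred}
\end{equation}

Predictability concerns the outputs only and says nothing about the decay of unobservable states. By the Cayley--Hamilton theorem, it holds with $N=k-1$ if the output is generated by a $k$-dimensional linear subsystem with input $w$, which may drive arbitrary nonlinear states. The next lemma gives a much larger class. Its Noetherian argument is classical for polynomial systems \cite{sontag1979}.

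\begin{lem}\label{lem:analytic}
(Analytic systems) Let $\X$ be compact.

a) Suppose that, for $x,z\in\X$, equality of $h(f_0^k(x))$ and $h(f_0^k(z))$ for all $k\in\I_{0:N}$ implies their equality for $k=N+1$. Then the system is predictable with index $N$.

b) Such an $N$ exists if $f_0$ and $h$ are real analytic on $\R^n$. It also exists if they are real analytic near $\X$ and $\X$ is semianalytic, for example a polytope.
\end{lem}
\begin{IEEEproof}
a) Consider pairs of trajectories on $\I_{0:N+1}$ along which the argument of $\kappa$ tends to zero. Every limit point is a pair of undisturbed trajectories with equal outputs on $\I_{0:N}$, and hence also at time $N+1$. Lemma \ref{lem:comp} supplies $\kappa$.

b) Let $Z$ be a closed box containing $\X$ in the first case, and let $Z=\X$ in the second. The components of the maps $(x,z)\mapsto h(f_0^k(x))-h(f_0^k(z))$ are analytic near $Z\times Z$; in the second case this uses $f_0(\X)\subseteq\X$. By Frisch's theorem \cite{frisch1967}, the ring of germs of real analytic functions along a compact semianalytic subset of a Euclidean space is Noetherian. The ideal generated by all these components is therefore generated by those with $k\le N$, for some $N$. This implies the hypothesis of a).
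\end{IEEEproof}

The next lemma shows that a long succession of small jumps makes the error small, however slowly $\beta$ decays.

\begin{lem}\label{lem:block}
(Windows with small jumps) Let the system be detectable and predictable with index $N$, and let $T\ge N\oplus1$. For any $\bar{s},\epsilon>0$ there are an integer $m\ge1$ and a number $p>0$, independent of the costs, with the following property. If $t\ge1$, $e_t\le\bar{s}$ and
\[
J_{t+kT}\oplus r_{t+kT}\oplus\Delta_{t+kT}\le p\qquad\text{for all }k\in\I_{1:m},
\]
then $e_{t+mT}\le\epsilon$.
\end{lem}
\begin{IEEEproof}
Choose $m$ with $\beta(\bar{s}+1,mT)\le\epsilon/2$. Let $p\le1$, and write $t_k:=t+kT$. Let $\bs{z}$ be the trajectory on $\I_{t_0:t_m}$ that coincides with the fitted trajectory $\bs{\chi}^{t_1}$ on $\I_{t_0:t_1}$ and continues without disturbance.

The disturbances of $\bs{z}$ and $\bs{x}$ are bounded by $p$, and their outputs differ by at most $2p$ on $\I_{t_0:t_1}$. Since $T\ge N$, \eqref{eq:pred} shows that their outputs differ by at most $\hat{p}:=\kappa^{mT}(2p)\ge2p$ on $\I_{t_0:t_m}$. Detectability gives
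\[
|x_{t_m}-z_{t_m}|\le\beta(\bar{s}+1,mT)\oplus\alpha(\hat{p}).
\]

Next let $a_k:=|z_{t_k}-\hat{x}_{t_k}|$, so that $a_1=0$. For $k\ge2$, the trajectories $\bs{z}$ and $\bs{\chi}^{t_k}$ are at distance at most $a_{k-1}+p$ at time $t_{k-1}$. On $\I_{t_{k-1}:t_k}$ their outputs differ by at most $\hat{p}+2p\le2\hat{p}$. Hence
\[
a_k\le\beta(a_{k-1}+p,T)\oplus\alpha(2\hat{p}).
\]
As $m$ is fixed, the resulting bound on $a_m$ tends to zero with $p$. Choose $p$ so that this bound and $\alpha(\hat{p})$ are both at most $\epsilon/2$.
\end{IEEEproof}

For $\ell\in\Kinf$, let $V^\ell$ be the stage cost that equals $\ell\circ V$ on windows of full length $T$ and equals $V$ on the shorter initial windows. It is admissible whenever $V$ is. From now on \eqref{eq:mhe} is solved with $V^\ell$, while $V_t$, $\lgam$ and $\gamma$ still refer to $V$. We put $U_t:=\ell(V_t)$. For $t\ge T$, inequality \eqref{eq:opt} becomes
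\begin{equation}
P_t+U_t\le\rho(|x_{t'}-\bar{x}_{t'}|)+\ell(\gamma(\Delta_t))+\Delta_t.
\label{eq:optl}
\end{equation}
For unbounded $\X$ we first need an error bound that does not depend on the shape of $\ell$ near zero.

\begin{lem}\label{lem:bounded}
(Bounded errors) Let the system be detectable, let $\Gamma$ and $V$ be admissible with the same bounds for all window lengths, and let $M>0$. There exist $\bar{s}>0$ and $T_M\ge1$ with the following property. If $T\ge T_M$ and $\ell\in\Kinf$ satisfies $\ell(s)=8\rho(\bar{s})s$ for $s\ge1$, then $e_t\le\bar{s}$ for all $t$ in every run with uncertainties bounded by $M$.
\end{lem}
\begin{IEEEproof}
Put $R_0:=\rho(M)+\gamma(M)+M$ and $R:=2+\gamma(M)$. Define
\[
\bar{s}:=M\oplus\rho^{-1}(M)\oplus\beta\big(M+\lrho^{-1}(R_0),0\big)\oplus\alpha\big(\lgam^{-1}(R_0\oplus R)+M\big),
\]
let $c:=8\rho(\bar{s})$, and choose $T_M\ge1$ with $\beta(\bar{s}+\lrho^{-1}(cR),T_M)\le\bar{s}$.

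For $t<T$, \eqref{eq:opt} gives $P_t+V_t\le R_0$, so $e_t\le\bar{s}$ by \eqref{eq:err}. For $t\ge T$, assume inductively that the prior error is at most $\bar{s}$. Since $M\le\rho(\bar{s})$, inequality \eqref{eq:optl} gives
\[
P_t+\ell(V_t)\le2\rho(\bar{s})+c(1+\gamma(M))\le cR=\ell(R).
\]
Thus $J_t\le\lrho^{-1}(cR)$ and $r_t\le\lgam^{-1}(R)$, and \eqref{eq:err} again gives $e_t\le\bar{s}$.
\end{IEEEproof}

\begin{thm}\label{thm:anyprior}
(RGAS of MHE for every prior penalty) Let the system be detectable (for instance, i-IOSS) and predictable with index $N$. Let $\Gamma$ and $V$ be any admissible costs.

a) If $\X$ is compact, then for every $T\ge N\oplus1$ there is $\ell\in\Kinf$ such that the MHE with costs $\Gamma$ and $V^\ell$ is RGAS.

b) Let $\X$ be arbitrary, let the bounds on $V$ hold for all window lengths, and let $M>0$. For every $T\ge N\oplus T_M$, with $T_M$ from Lemma \ref{lem:bounded}, there is $\ell\in\Kinf$ such that this MHE is RGAS for uncertainties bounded by $M$.
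\end{thm}
\begin{IEEEproof}
Let $\bar{s}:=1+\diam\X$ in case a), and take $\bar{s}$ from Lemma \ref{lem:bounded} in case b). Put $c:=8\rho(\bar{s})$. The function $\ell$ constructed below equals $cs$ for $s\ge1$, so in both cases $e_t\le\bar{s}$ on the relevant class of runs. By Lemma \ref{lem:crit}, it remains to achieve $e^\infty=0$.

\emph{Step 1: two candidates.} Define the $\Kinf$ functions
\[
G(s):=\gamma\big(2\kappa^{2T}(2s)\big)\ge\gamma(s),\qquad K(s):=2s\oplus G(\lgam^{-1}(s)),
\]
which do not depend on $\ell$. Let $\vartheta(s):=\ell(G(s))+s$. Fix $t\ge T$ and write $\bar\Delta:=\Delta_t\oplus\Delta_{t+T}$. The true trajectory is a candidate at time $t+T$, and \eqref{eq:optl} gives
\begin{equation}
P_{t+T}+U_{t+T}\le\rho(e_t)+\vartheta(\bar\Delta).
\label{eq:cand1}
\end{equation}

A second candidate starts at the prior $\hat{x}_t$ and uses zero disturbance. It is feasible and has zero prior penalty. It also continues $\bs{\chi}^t$ to a trajectory on $\I_{t-T:t+T}$. By \eqref{eq:pred}, its fitting errors are at most
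\[
\kappa^{2T}(r_t+\bar\Delta)+\bar\Delta\le2\kappa^{2T}\big(2(r_t\oplus\bar\Delta)\big).
\]
Its value of $V$ is therefore at most $G(r_t)\oplus G(\bar\Delta)\le K(V_t)\oplus G(\bar\Delta)$. Hence
\begin{equation}
P_{t+T}+U_{t+T}\le\ell(K(V_t))+\vartheta(\bar\Delta).
\label{eq:cand2}
\end{equation}

\emph{Step 2: choice of $\ell$.} For $j\ge1$ put $u_j:=2^{-j}c$. Let $m_j$ and $\tilde{p}_j$ be the constants of Lemma \ref{lem:block} for $\bar{s}$ and $\epsilon=\rho^{-1}(u_j/8)$. Set
\[
p_j:=\min\{\tilde{p}_j,\lrho(\tilde{p}_j),\lgam(\tilde{p}_j)\},\qquad
k_j:=m_j\lceil u_j/p_j\rceil+1,\qquad
\eta_j:=\frac{u_j}{4k_j}\le\frac{u_j}{8}.
\]
None of these numbers depends on $\ell$. Lemma \ref{lem:slow} in the Appendix provides $\ell\in\Kinf$, equal to $cs$ for $s\ge1$, such that for every $j\ge1$,
\begin{equation}
\ell(s)\le u_j\quad\Longrightarrow\quad s\le p_j\ \text{ and }\ \ell(K(s))\le\ell(s)+\eta_j.
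\label{eq:slow}
\end{equation}
With $\ell$ fixed, choose $\bar\delta_j\in(0,p_j]$ such that $\vartheta(\bar\delta_j)\le\eta_j$.

\emph{Step 3: halving the stage cost.} Suppose that $t\ge T$, that $U_t\le u_j/2$, and that $\delta_\tau\le\bar\delta_j$ for all $\tau\ge t-T$. Write $t_k:=t+kT$. We claim that
\begin{equation}
P_{t_k}+U_{t_k}\le u_j\ \text{ for all }k\in\I_{1:k_j},\qquad
U_{t_k}\le u_j/4\ \text{ for some }k\in\I_{1:k_j}.
\label{eq:claim}
\end{equation}
Whenever $U_{t_{k-1}}\le u_j$, inequalities \eqref{eq:cand2} and \eqref{eq:slow} give $P_{t_k}+U_{t_k}\le U_{t_{k-1}}+2\eta_j$. By induction,
\begin{equation}
U_{t_k}+\sum_{i=1}^kP_{t_i}\le\frac{u_j}{2}+2k\eta_j\le u_j,\qquad k\in\I_{1:k_j}.
\label{eq:budget}
\end{equation}
This proves the first assertion. By \eqref{eq:slow}, it also gives $V_{t_k}\le p_j$, and hence $r_{t_k}\le\tilde{p}_j$.

Divide $\I_{1:k_j-1}$ into $\lceil u_j/p_j\rceil$ blocks of $m_j$ consecutive indices. By \eqref{eq:budget}, the prior penalties in at least one block sum to at most $p_j$. All jumps in that block are at most $\tilde{p}_j$. If $k$ is its last index, Lemma \ref{lem:block} gives $\rho(e_{t_k})\le u_j/8$. Then \eqref{eq:cand1} yields $U_{t_{k+1}}\le u_j/8+\eta_j\le u_j/4$, which proves the second assertion.

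\emph{Step 4: the quiet limit.} Fix $j$, and let $L$ satisfy
\[
1/L\le\min_{i\le j}\bar\delta_i,\qquad L>(3+k_1+\dots+k_j)T.
\]
Let $t^*$ be an $L$-quiet time of a run. By causality, we may replace the run after $t^*$ by an undisturbed continuation with exact minimizers. Then $\delta_\tau\le1/L$ for all $\tau\ge t^*-L$.

Consider only times congruent to $t^*$ modulo $T$. Let $t$ be the first of them with $t\ge t^*-L+2T$. Since $\rho(\bar{s})=u_1/4$, inequality \eqref{eq:cand1} gives $U_t\le u_1/4+\eta_1\le u_1/2$. Apply \eqref{eq:claim} successively at the levels $1,\dots,j-1$, noting that $u_i/4=u_{i+1}/2$. This produces a time before $t^*$ at which $U\le u_j/2$. From there apply \eqref{eq:claim} repeatedly at level $j$. Each application bounds $P+U$ by $u_j$ at the next $k_j$ times and provides a new starting time among them. Hence $P_{t^*}+U_{t^*}\le u_j$.

As $j$ is arbitrary, $P^\infty=U^\infty=0$, and so $J^\infty=r^\infty=0$. Given $\epsilon>0$, take $m$ and $p$ from Lemma \ref{lem:block}. For large $L$, its hypotheses hold with $t=t^*-mT$ at every $L$-quiet time $t^*$. Thus $e^\infty\le\epsilon$, which completes the proof.
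\end{IEEEproof}

Using a continuation of an earlier solution as a candidate is familiar from predictive control and from suboptimal MHE \cite{schiller2023b}. The additional ingredient here is \eqref{eq:slow}. The residual of that candidate may grow substantially, but the rescaled cost hardly registers the growth. By \eqref{eq:budget}, the jumps of many successive windows must then be paid for from one common budget.

Part b) has the setting of \cite[Theorem 2]{hu2017}, with predictability in place of the contraction condition. Part a) and Lemma \ref{lem:analytic} show that every analytic i-IOSS system on a compact set has an RGAS MHE with a fixed horizon and a quadratic prior penalty.

\section{Examples}\label{sec:examples}

\subsection{A linear system}

Let $n\ge3$, $\X=[-1,1]^n$ and $\W=\{0\}$. With superscripts denoting components, let
\[
f_0(x)=(x^{(2)},\dots,x^{(n)},x^{(n)}),\qquad h(x)=x^{(1)}.
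\]
From time $n-1$ on, all components of the state equal the noise-free output, which is constant. The system is therefore i-IOSS and predictable with index $N=n-1$.

Take $\Gamma(\chi,\bar{x})=|\chi-\bar{x}|^2$, any stage cost, and $T\le N-1$. The outputs in a window do not depend on $\chi^{(n)}_{t'}$, so every minimizer of \eqref{eq:mhe} has $\chi^{(n)}_{t'}=\bar{x}^{(n)}_{t'}$. This component is constant along trajectories. Hence $\hat{x}^{(n)}_t=\bar{x}^{(n)}_0$ for all $t$, and the MHE is not RGAS.

Thus the bound $T\ge N$ in Theorem \ref{thm:anyprior} cannot be lowered in general. On the other hand, $\Lambda$ consists of the constant vectors, and $f_0$ is the identity on it. Theorem \ref{thm:anyT} gives RGAS already for $T=1$, so the redesign of the prior penalty in that theorem cannot be omitted.

\subsection{A nonlinear system}

Let $\X=[0,1]\times[-\frac12,\frac12]$ and $\W=\R^2$, and consider
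\[
x^{(1)}_{t+1}=\phi(x^{(1)}_t)+w^{(1)}_t,\qquad
x^{(2)}_{t+1}=x^{(2)}_t-(x^{(2)}_t)^3+w^{(2)}_t,\qquad
h(x)=x^{(1)}(1+x^{(2)}),
\]
where $\phi(s)=s$ or $\phi(s)=4s(1-s)$.

We first verify i-IOSS. For two trajectories on $\I_{0:t}$, put $s_\tau:=|x^{(2)}_\tau-z^{(2)}_\tau|$ and $\bar{w}:=\|\bs{w}_{0:t-1}-\bs{w}'_{0:t-1}\|$. For $|a|,|b|\le\frac12$ we have $(a-b)^2/4\le a^2+ab+b^2\le\frac34$. Hence $s_{\tau+1}\le s_\tau-s_\tau^3/4+\bar{w}$. If $s_\tau\ge2\bar{w}^{1/3}$, this gives $s_{\tau+1}\le s_\tau(1-s_\tau^2/8)\le s_\tau/\sqrt{1+s_\tau^2/4}$. Otherwise $s_{\tau+1}\le2\bar{w}^{1/3}+\bar{w}$. By induction,
\[
s_t\le\frac{s_0}{\sqrt{1+ts_0^2/4}}\oplus\big(2\bar{w}^{1/3}+\bar{w}\big).
\]
The output equation gives $|x^{(1)}_t-z^{(1)}_t|\le2|h(x_t)-h(z_t)|+2s_t$. So the system is i-IOSS.

For $0<s_0\le\frac12$, the undisturbed trajectories from $(0,0)$ and $(0,s_0)$ both have zero output. Their distance satisfies $s_{t+1}/s_t=1-s_t^2\to1$. Consequently \eqref{eq:contraction} fails for every valid $\beta$ and every $T$. For the same reason, the contraction or exponential hypotheses used for MHE in \cite{hu2017,muller2017,allan2021b,knufer2023,schiller2023,hu2024,alessandri2025} fail in the Euclidean norm.

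For $\phi(s)=s$, the map $f_0$ is injective and Theorem \ref{thm:anyT} applies. Moreover, $N=1$. Indeed, without disturbances, $y_0=0$ forces all outputs to vanish. Otherwise $y_1/y_0=1-(x_0^{(2)})^3/(1+x_0^{(2)})$ is strictly monotone in $x_0^{(2)}$, so $(y_0,y_1)$ determines the state. By Lemma \ref{lem:analytic} and Theorem \ref{thm:anyprior}, horizon one also suffices with a quadratic prior penalty.

For $\phi(s)=4s(1-s)$, the map $f_0$ is not injective on $\Lambda=[0,1]\times\{0\}$. Theorem \ref{thm:aug} gives RGAS for every horizon on the enlarged model. Theorem \ref{thm:anyprior} gives RGAS on the original model for all horizons beyond a finite index.

\section{Discussion}\label{sec:discussion}

The theorems establish the existence of stabilizing costs. The functions $\sigma$, $b$ and $\ell$ are obtained through compactness or genericity arguments, and no explicit convergence rate is claimed. The resulting problems are in general nonconvex and nonsmooth. Inexact solutions are covered in that the optimality gap $\xi_t$ enters \eqref{eq:rgas} like a disturbance. For exponentially detectable systems, the designs of \cite{knufer2023,schiller2023} remain preferable when a long horizon is affordable, because their gains are explicit.

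Two restrictions should be kept in mind when comparing with earlier work. First, the proofs use time invariance. They cover known inputs generated by an autonomous model that is included in the state, but not arbitrary known input sequences. Second, for unbounded states Theorem \ref{thm:anyprior} complements \cite[Theorem 2]{hu2017} without containing it, since it assumes predictability. Its proof also uses the absence of hard constraints on $\bs{\nu}$.

On compact sets, we have not determined whether the extra states in Theorem \ref{thm:aug} can always be avoided. Theorems \ref{thm:anyT} and \ref{thm:anyprior} show that they can for systems that are injective on their attractor or predictable.

\section{Conclusion}\label{sec:conclusion}

Exponential detectability is not needed for robust stability of MHE with a fixed horizon. On a compact state set, a prior penalty built from past outputs makes MHE RGAS for every horizon if the detectable system is injective on its attractor. After $2n+1$ filter states are added, the same holds for every detectable Lipschitz system, and detectability is also necessary. For predictable systems, including analytic ones on compact sets, any admissible prior penalty can be kept once the stage cost is rescaled. Computable approximations of these costs are a natural subject for further work.

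\section*{Appendix: Two supporting lemmas and their proofs}

The first proof adapts the covering argument of Sauer, Yorke and Casdagli \cite{sauer1991} to the set of pasts of a noninvertible map.

\begin{lem}\label{lem:embed}
Let $\X$ be compact, let $f_0$ have Lipschitz constant $L_f\ge1$ on $\X$, and put $\lambda:=1/(3L_f^{2n})$. There is a Lipschitz map $b:\X\to\R^{2n+1}$ such that
\[
F_b(\bs{x},\bs{z}):=\sum_{k\ge0}\lambda^k\big(b(x_{-k})-b(z_{-k})\big)\ne0
\]
for any two pasts with $x_0\ne z_0$.
\end{lem}
\begin{IEEEproof}
For $\epsilon>0$, let $S_\epsilon$ be the set of pairs of pasts with $|x_0-z_0|\ge\epsilon$. It is compact in the product topology, and $F_b$ is continuous on it. In the Banach space of Lipschitz maps $\X\to\R^{2n+1}$, let $O_\epsilon$ be the set of $b$ for which $F_b$ has no zero on $S_\epsilon$. It is open, because $|F_b-F_{b'}|\le3\max_\X|b-b'|$. We show that it is dense. Baire's theorem then gives a point of $\bigcap_{i\ge1}O_{1/i}$, which proves the lemma.

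Fix $b$. Let $c_1,\dots,c_I$ be an $\epsilon/3$-net of $\X$. Choose Lipschitz functions $\varphi_i:\X\to[0,1]$ that equal one where $|x-c_i|\le\epsilon/3$ and zero where $|x-c_i|\ge2\epsilon/3$. Put
\[
b_\theta:=b+\sum_{i=1}^I\theta_i\varphi_i,\qquad\theta_i\in[-1,1]^{2n+1}.
\]
These maps have a common Lipschitz constant. Below, $C$ denotes constants that do not depend on $\theta$, on the pair of pasts, or on $\eta$ and $j$.

Given a pair in $S_\epsilon$, choose $i$ with $|x_0-c_i|\le\epsilon/3$. Then $\varphi_i(x_0)=1$ and $\varphi_i(z_0)=0$. The value $F_{b_\theta}(\bs{x},\bs{z})$ is affine in $\theta$, and the scalar coefficient of $\theta_i$ is at least $1-\lambda/(1-\lambda)\ge\frac12$. By Fubini's theorem, for every $\eta>0$,
\begin{equation}
\operatorname{vol}\{\theta:\ |F_{b_\theta}(\bs{x},\bs{z})|\le\eta\}\le C\eta^{2n+1}.
\label{eq:vol}
\end{equation}

For $j\ge1$, partition $\R^n$ into cubes of diameter $(\lambda/L_f)^j$. At most $C(L_f/\lambda)^{nj}$ of them meet $\X$. If two pasts $\bs{x},\bs{x}'$ have $x_{-j}$ and $x'_{-j}$ in the same cube, then $|x_{-k}-x'_{-k}|\le\lambda^j$ for all $k\le j$. Hence
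\[
\sum_{k\ge0}\lambda^k|x_{-k}-x'_{-k}|\le\frac{1+\diam\X}{1-\lambda}\,\lambda^j.
\]
Group the pairs in $S_\epsilon$ according to the two cubes that contain $x_{-j}$ and $z_{-j}$, and choose a representative of each nonempty group. There are at most $C(L_f/\lambda)^{2nj}$ groups. If $F_{b_\theta}$ has a zero in a group, then $|F_{b_\theta}|\le C\lambda^j$ at its representative. By \eqref{eq:vol},
\[
\operatorname{vol}\{\theta:\ b_\theta\notin O_\epsilon\}\le C(L_f/\lambda)^{2nj}\lambda^{(2n+1)j}=C\,3^{-j}.
\]
Letting $j\to\infty$ shows that $b_\theta\in O_\epsilon$ for almost every $\theta$, and in particular for arbitrarily small $\theta$.
\end{IEEEproof}

\begin{lem}\label{lem:slow}
Let $K\in\Kinf$ satisfy $K(s)\ge2s$, let $c>0$, and put $u_j:=2^{-j}c$ for $j\ge0$. For any positive sequences $(p_j)_{j\ge1}$ and $(\eta_j)_{j\ge1}$, there is $\ell\in\Kinf$ that equals $cs$ for $s\ge1$ and satisfies \eqref{eq:slow} for all $j\ge1$.
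\end{lem}
\begin{IEEEproof}
Let $s_0:=1$ and $s_{i+1}:=K^{-1}(s_i)\le s_i/2$. Choose integers $0=i_0<i_1<\cdots$ successively, so large that $s_{i_j}\le p_j$ and that the numbers
\[
a_j:=\frac{u_{j-1}-u_j}{i_j-i_{j-1}}
\]
are nonincreasing with $a_j\le\eta_j/2$. Define
\[
\ell(s_i):=u_{j-1}-(i-i_{j-1})a_j,\qquad i\in\I_{i_{j-1}:i_j}.
\]
Interpolate linearly between these points, and set $\ell(0):=0$ and $\ell(s):=cs$ for $s\ge1$. Then $\ell\in\Kinf$ and $\ell(s_{i_j})=u_j$.

The implication \eqref{eq:slow} is trivial for $s=0$. If $0<\ell(s)\le u_j$, then $s\in(s_{i+1},s_i]$ for some $i\ge i_j$. Thus $s\le p_j$ and $K(s)\le s_{i-1}$. From index $i_j-1$ on, consecutive values of $\ell(s_i)$ differ by at most $a_j$. Therefore
\[
\ell(K(s))-\ell(s)\le\ell(s_{i-1})-\ell(s_{i+1})\le2a_j\le\eta_j,
\]
as required.
\end{IEEEproof}

\end{document}
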